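\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{op}{Open Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\pf}{\noindent{\bf Proof:}\ }
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title[The minimum number of non-minimal codewords]{The minimum number of non-minimal codewords in long binary codes of rate near one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen remarked that random binary linear codes of rate below $1/2$ are ``almost'' intersecting, even at rates where long intersecting codes do not exist. We ask whether other codes come closer, that is, how few non-minimal codewords a binary linear code of length $n$ and rate $R$ can have. We prove that there is a constant $R_1<1/2$ such that for $R_1\le R\le 1/2$ the answer is $2^{n(H(R)-1+R)+O(\sqrt n)}$, so that random codes have the optimal exponent. For $3/7<R<1/2$ we determine the exponent to within $0.021$. We also show that the largest proportion of minimal words among the nonzero words of a binary $[n,k]$ code is $\Phi((n-2k)/\sqrt n)+o(1)$, uniformly in $k$, where $\Phi$ is the standard normal distribution function.
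\end{abstract}

\maketitle

\section{Introduction}

A nonzero word of a binary linear code $C$ is \emph{minimal} if its support contains the support of no other nonzero codeword. Minimal words describe the Voronoi regions of the code \cite{A} and the access structures of linear secret sharing schemes \cite{AB}. Let $M(C)$ be their number, and let $M(n,k)$ be the maximum of $M(C)$ over all binary $[n,k]$ codes. All nonzero words are minimal exactly when the code is \emph{intersecting}, meaning that no two nonzero words have disjoint supports.

Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AACST} studied the exponent $\mu(R)$ of $M(n,k)$ at rate $R=k/n$. Random coding gives $\mu(R)=R$ for all $R\le1/2$, although long intersecting codes have rate at most about $0.283$. They remarked that the random codes in between are therefore ``almost'' intersecting. How close to intersecting can a code of such a rate be?

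The function $\mu$ cannot answer this, so we count the exceptions. Put
$$N(C)=2^k-1-M(C),\qquad N(n,k)=2^k-1-M(n,k).$$
Thus $N(n,k)$ is the least number of nonzero non-minimal words in an $[n,k]$ code. We introduce its exponent
$$\nu(R)=\liminf_{n\to\infty}\frac1n\log_2\bigl(1+N(n,\lfloor Rn\rfloor)\bigr).$$

In this paper we prove a lower bound on $N(n,k)$ that matches the exponent of random coding near rate $1/2$. It implies that there is a constant $R_1<1/2$ such that
$$\nu(R)=H(R)-1+R$$
for $R_1\le R\le1/2$, where $H$ is the binary entropy function. The value of $R_1$ given by the proof is extremely close to $1/2$. We expect the formula to hold down to $R=1/3$, but we do not prove this. For $3/7<R<1/2$ we show that it is correct to within $0.021$.

The same tools show how the best proportion of minimal words falls from $1$ to $0$ as the rate passes $1/2$. As $n\to\infty$ we have, uniformly in $k$,
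$$\frac{M(n,k)}{2^k-1}=\Phi\Bigl(\frac{n-2k}{\sqrt n}\Bigr)+o(1),$$
where $\Phi$ is the standard normal distribution function. In particular the cycle code of the doubled cycle $2C_p$, a central example in \cite{AACST}, is asymptotically optimal among all binary codes of its length and dimension.

Every word of weight greater than $n-k+1$ is non-minimal, so our lower bounds would be easy if all codes had binomial weight distributions. But there may be no such words, as in a direct sum of $[7,3]$ simplex codes. The main task is to show that the dependencies between coordinates which distort the weights create enough non-minimal words to make up for the loss.

\section{Known bounds on $N(n,k)$ and $\nu(R)$}

Long intersecting codes exist for $R<1-\frac12\log_23\approx0.2075$, and so $\nu(R)=0$ there \cite{CL}. A word of weight $d$ is disjoint from at least $2^{k-d}-1$ nonzero words, and therefore
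$$N(C)\ge2^{k-d}-1$$
if $C$ has minimum distance $d$. This argument gives the rate bound $0.283$; see \cite{CL,BSS}. As a count it loses an exponential factor even at rate $1/2$, where $d$ may be as large as $0.11n$.

Agrell \cite{A} identified rate $1/2$ as the threshold for the proportion of minimal words. His bound says that $M(n,k)\le2^k/z^2$ when $z=(2k-2-n)/\sqrt n$ is positive. It is trivial for $z\le1$, and says nothing for $k\le n/2$. The later upper bounds of dela Cruz and Kurz \cite{CK} are aimed at fixed $n-k$. Cohen and Mesnager \cite{CM} studied a relaxation of the intersecting property under the name of almost-minimal codes. We know of no earlier determination of $\nu(R)$ at a rate below $1/2$ where it is positive.

\vspace{3mm}

We use the standard geometric description of minimal words; see \cite{CKKW}. Let $E$ be a multiset of $n$ vectors in $\mathbb F_2^k$. Repeated vectors count as different elements. For $A\subseteq E$, let $r(A)$ be the dimension of the span $\spn A$. For $x\in\mathbb F_2^k$, the \emph{zero set} of $x$ is
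$$Z(x)=\{v\in E:\ v\cdot x=0\}.$$
We write $Z$ for the zero set of a uniformly random $x$. If $E$ consists of the columns of a generator matrix of $C$, then the words supported inside the word encoding $x$ form a space of dimension $k-r(Z(x))$. Hence
\begin{equation}\label{crit}
N(C)=2^k\Pr\bigl(r(Z)\le k-2\bigr).
\end{equation}

The following \emph{random upper bound} is a version of the averaging argument of Ashikhmin and Barg \cite{AB}. We include the proof to have it in the form we need.

\begin{thm}\label{random}
If $\xi$ is binomial with parameters $n$ and $1/2$, then
$$N(n,k)\le(2^k-1)\,\Ex\min(1,2^{k-\xi}).$$
If $R=k/n$ lies in $[1/3,1/2]$, then $N(n,k)\le2^{n(H(R)-1+R)}$.
\end{thm}

\pf Choose the $n$ vectors independently and uniformly, and fix $x\ne0$. Then $|Z(x)|$ is distributed as $\xi$, and the vectors in $Z(x)$ are uniform in $x^\perp$. A union bound over the hyperplanes of $x^\perp$ shows that they fail to span $x^\perp$ with probability at most $\Ex\min(1,2^{k-\xi})$. For every choice of $E$, at most $M(n,k)$ nonzero $x$ satisfy $\spn{Z(x)}=x^\perp$. (If $r(E)<k$, there is at most one.) This proves the first bound.

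For the second, put $\lambda=(1-R)/R\in[1,2]$. Then $\min(1,2^{k-\xi})\le\lambda^{k-\xi}$, and $\Ex\lambda^{k-\xi}=2^{n(H(R)-1)}$. \qed

\section{Zero sets of codewords}

Our main result is a converse to Theorem \ref{random}.

\begin{thm}\label{main}
There are constants $R_1<1/2$ and $c$ such that, for all sufficiently large $n$ and all $k$ with $R=k/n\in[R_1,1/2]$,
$$2^{-c\left(1+\frac{n-2k}{\sqrt n}\right)}\ \le\ \frac{N(n,k)}{2^{n(H(R)-1+R)}}\ \le\ 1.$$
\end{thm}

We derive it from Theorem \ref{tail} below, which bounds the lower tail of $r(Z)$ for an arbitrary multiset $E$. We first need some definitions and two lemmas.

\vspace{3mm}

The \emph{nullity} of $A\subseteq E$ is $\eta(A)=|A|-r(A)$, and $\cl(A)$ is the set of elements of $E$ lying in $\spn A$. We put
$$S_A=S_A(x)=\sum_{v\in A}(-1)^{v\cdot x}=2|Z(x)\cap A|-|A|.$$

Call $E$ {\bf sparse} if $|A|<3r(A)$ for every nonempty $A\subseteq E$. A sparse multiset contains no zero vector and no vector three times. Hence, for uniform $x$,
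\begin{equation}\label{var}
\Ex S_A^2\le2|A|\qquad\text{if $A$ is sparse.}
\end{equation}
If $E$ is arbitrary and $B$ is a maximal subset with $r(B)\le|B|/3$, then $E\setminus B$ is sparse. We call such a $B$ a {\bf dense part} of $E$.

For a subspace $F$ of $\mathbb F_2^k$, an {\bf $F$-pair} consists of two different elements $u,v$ with $u+v\in F$. Suppose that we have $m$ disjoint $F$-pairs with union $P$, and put $A=E\setminus P$. Let $Q$ be the number of these pairs with $u\cdot x=v\cdot x$. The number of pairs disjoint from $Z$ is $Q/2-S_P/4$, and each pair has rank at most $1$ modulo $F$. Therefore
\begin{equation}\label{pairs}
r(Z)\le\frac{|E|}2+\dim F-\Bigl(\frac Q2-\frac{S_P}4\Bigr)+\frac{S_A}2.
\end{equation}
Since $Q\le m$ and $\Ex Q\ge m/2$, for every $\delta>0$ we also have
\begin{equation}\label{half}
\Pr(Q\ge\delta m)\ge\tfrac12-\delta.
\end{equation}

A set is {\bf cyclic} if each of its elements lies in the span of the others. The empty set is cyclic. The {\bf cyclic part} of $X\subseteq E$ is
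$$K(X)=\{v\in X:\ v\in\spn{X-v}\}.$$
It is the union of the minimal dependent subsets of $X$, so it is cyclic and increases with $X$. For a cyclic set $K_0$,
\begin{equation}\label{part}
K(X)=K_0\iff K_0\subseteq X\text{ and $X\setminus K_0$ is independent modulo }\spn{K_0}.
\end{equation}

\begin{lem}\label{cyc}
If $A$ is sparse and $0\le\tau\le1/2$, then
$$\sum_{K\subseteq A\ \mathrm{cyclic}}\tau^{|K|}\le3\exp\bigl(6\tau^{3/2}\eta(A)\bigr).$$
\end{lem}

\pf We first show, by induction on $|A|$, that every multiset $A$ satisfies
\begin{equation}\label{omega}
\sum_{K\subseteq A\ \mathrm{cyclic}}2^{-|K|}\le2^{\eta(A)}.
\end{equation}
This is clear if $A$ is independent. Otherwise pick $v\in K(A)$. As $\eta(A-v)=\eta(A)-1$, the cyclic sets avoiding $v$ contribute at most $2^{\eta(A)-1}$. If $K$ is cyclic and contains $v$, then $K-v$ is cyclic in the image of $A-v$ modulo $\spn v$. That image has nullity at most $\eta(A)$, so these sets contribute at most $\frac12 2^{\eta(A)}$. This proves \eqref{omega}.

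By Edmonds' theorem \cite{E}, a multiset in which every subset has size at most three times its rank is a union of three independent sets. So a sparse $A$ is covered by three of its bases $A_1,A_2,A_3$. For each cyclic $K$ there is an $i$ such that $T=K\setminus A_i$ has at most $2|K|/3$ elements, and then
$$\tau^{|K|}\le(2\tau)^{3|T|/2}\,2^{-|K|}.$$
For fixed $i$ and $T$ we apply \eqref{omega} to $A_i\cup T$, which has nullity $|T|$. The sum in the lemma is therefore at most
$$\sum_{i=1}^3\ \sum_{T\subseteq A\setminus A_i}\bigl(2(2\tau)^{3/2}\bigr)^{|T|}\le3(1+6\tau^{3/2})^{\eta(A)},$$
which gives the result. \qed

\vspace{3mm}

Let $X_t$ be the random subset of $E$ containing each element independently with probability $t$, and let $\varphi(t)=\sum_{v\in E}\Pr(v\in\spn{X_t-v})$. Then
\begin{equation}\label{exit}
\Ex|K(X_t)|=t\varphi(t),\qquad\Ex|\cl(X_t)\setminus X_t|=(1-t)\varphi(t).
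\end{equation}
The function $\varphi$ is essentially the EXIT function of erasure decoding \cite{KKMPSU}. The idea of controlling the weights of a code through the ranks of random sets of coordinates appears in the work of Samorodnitsky \cite{S}.

\begin{lem}\label{few}
Let $E$ be sparse with at most $n$ elements, and let $m_0,L\ge0$. Suppose that for every subspace $F$ there are at most $m_0+L\dim F$ disjoint $F$-pairs in $E$. Then for $0<\beta\le1/4$,
$$\Ex|K(X_\beta)|\le84\bigl(\beta^{7/3}n+\beta^2m_0+L\beta^{10/3}n\bigr).$$
\end{lem}

\pf Put $s=\beta^{2/3}\le1/2$, $X=X_s$, $K=K(X)$, $I=X\setminus K$ and $F=\spn K$. Sparseness gives $|\cl(X)|\le3|X|$, so by \eqref{exit},
$$\Ex|K|\le\frac s{1-s}\,2sn\le4s^2n.$$

We obtain $X_\beta$ by keeping each element of $X$ with probability $\sigma=\beta/s$. Each $v\in\cl(X)\setminus I$ is congruent modulo $F$ to the sum of a unique set $I_v\subseteq I$. Let $n_j$ be the number of such $v$ with $|I_v|=j$. If $v\in\cl(X_\beta)\setminus X_\beta$, then $v\in\cl(X)\setminus I$ and $I_v\subseteq X_\beta$. Hence
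$$(1-\beta)\varphi(\beta)\le\Ex n_0+\sigma\,\Ex n_1+3\sigma^2sn.$$

We have $n_0=|\cl(K)|\le3|K|$. To bound $n_1$, divide the elements outside $F$ into classes according to their coset of $F$. If the classes of size at least $4$ have $T$ elements in all, then sparseness gives $T\le3(\dim F+T/4)$, so $T\le12|K|$.

There are at most $m_0+L|K|$ classes of size $2$ or $3$. Each contributes at most $2$ to $n_1$, and only if it meets $I$. By \eqref{part}, given $K$ and $I-u$, an element $u$ belongs to $I$ with probability $s$ or $0$. So
$$\Ex n_1\le12\,\Ex|K|+6s(m_0+L\,\Ex|K|).$$
Altogether $(1-\beta)\varphi(\beta)\le63\beta^{4/3}n+6\beta m_0+24L\beta^{7/3}n$. Multiplying by $\beta/(1-\beta)\le4\beta/3$ gives the lemma. \qed

\vspace{3mm}

We write
$$D(\eps)=\tfrac{1+\eps}2\ln(1+\eps)+\tfrac{1-\eps}2\ln(1-\eps)=\bigl(1-H(\tfrac{1-\eps}2)\bigr)\ln2.$$
This function is convex, with $D(0)=0$ and $D(\eps)\ge\eps^2/2$. For $0\le\eps\le1/2$ we have $2D'(\eps)=\ln\frac{1+\eps}{1-\eps}\le3\eps$.

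We also need the function
\begin{equation}\label{g}
g_t(x)=\sum_{Y\subseteq E\setminus Z(x)\ \mathrm{independent}}(2t)^{|Y|}(1-t)^{|E|-|Y|}.
\end{equation}
An independent set $Y$ avoids $Z$ with probability $2^{-|Y|}$. This and the binomial theorem give
\begin{equation}\label{gprop}
\Ex g_t=\Pr(X_t\text{ is independent}),\qquad g_t(x)\le(1+t)^{|E|-|Z(x)|}(1-t)^{|Z(x)|}.
\end{equation}

\begin{thm}\label{tail}
There is an absolute constant $\eps_0>0$ such that, for every multiset $E$ of $n$ vectors in $\mathbb F_2^k$ and every $\eps$ with $4/\sqrt n\le\eps\le\eps_0$,
$$\Pr\Bigl(r(Z)\le\frac{(1-\eps)n}2+100\sqrt n\Bigr)\ge\exp\bigl(-nD(\eps)-333\,\eps\sqrt n\bigr).$$
\end{thm}

The plan is to make the zero set small by requiring the word to be $1$ on a random set of coordinates. These requirements may be inconsistent on the cyclic part $K$ of that set, so there we require $0$ instead. This costs $O(|K|)$ in the exponent. Lemma \ref{cyc} shows that the zero set then has nullity much larger than $|K|/\eps$. We can therefore prescribe fewer ones, and the saving exceeds the cost.

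\vspace{3mm}

\pf Throughout, $\eps_0$ is sufficiently small.

\vspace{2mm}\noindent{\em Step 1: Reductions.}
Let $B$ be a dense part of $E$. If $|B|\ge0.9n$, then $r(E)\le0.4n$ and there is nothing to prove. Otherwise $|E\setminus B|\ge n/10$ and $r(Z)\le|B|/3+r(Z\setminus B)$. So it suffices to prove the inequality for sparse $E$, under the weaker assumption $\eps\sqrt n\ge1$.

Suppose that some subspace $F$ has $m>4\eps n+8\dim F$ disjoint $F$-pairs. By \eqref{half}, \eqref{var} and Chebyshev's inequality, with probability at least $1/5$ we have $Q\ge m/4$ and $|S_P|,|S_A|\le10\sqrt n$. Then \eqref{pairs} gives $r(Z)\le(1-\eps)n/2+8\sqrt n$, and we are done.

We may thus apply Lemma \ref{few} with $m_0=4\eps n$ and $L=8$. It gives $\Ex|K(X_{3\eps})|=O(\eps^{7/3}n)$. Put
$$\ell=\eps^2n/800,\qquad\theta(\beta)=\Pr(|K(X_\beta)|>\ell).$$
By Markov's inequality $\theta(3\eps)\le1/2$. By the mean value theorem we can fix $\beta\in[2\eps,3\eps]$ with $\theta'(\beta)\le1/(2\eps)$.

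\vspace{2mm}\noindent{\em Step 2: A random word.}
Give the elements of $E$ independent uniform labels in $[0,1]$. Let $X$ be the set of elements with label at most $\beta$, and let $K=K(X)$ and $I=X\setminus K$. When $\kappa=|K|$ is at most $\ell$, put
\begin{equation}\label{t}
t=t_\kappa=\eps-\frac{800\kappa}{\eps n}\in[0,\eps],
\end{equation}
and let $Y\subseteq I$ consist of the elements outside $K$ with label at most $t$. Choose $y$ uniformly among the vectors satisfying
$$v\cdot y=0\quad(v\in K),\qquad v\cdot y=1\quad(v\in Y).$$
By \eqref{part} these equations are consistent, so they have at least $2^{k-\kappa-|Y|}$ solutions.

Let $K_0$ be cyclic of size $\kappa\le\ell$. The event $\{K=K_0,\ Y=Y_0\}$ has probability at most $\beta^\kappa t^{|Y_0|}(1-t)^{n-\kappa-|Y_0|}$, and it requires $Y_0$ to be independent. Summing over $Y_0$ we get
\begin{equation}\label{dens}
\Pr(K=K_0,\ y=x)\le2^{-k}(4\beta)^\kappa g_t(x).
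\end{equation}
The left side is zero unless $K_0\subseteq Z(x)$.

Let $\mathcal B$ be the event that $|K|\le\ell$ and $\eta(Z(y))<500|K|/\eps$. It cannot occur when $K$ is empty. Fix $\kappa$ with $1\le\kappa\le\ell$. Sum \eqref{dens} over all $x$ with $\eta(Z(x))<500\kappa/\eps$ and over the cyclic $K_0\subseteq Z(x)$ of size $\kappa$. Applying Lemma \ref{cyc} to $Z(x)$ with $\tau=1600\beta$, and using $\Ex g_t\le1$, we obtain
\begin{equation}\label{bad}
\Pr(\mathcal B,\ |K|=\kappa)\le3\cdot400^{-\kappa}\exp\bigl(3000\,\tau^{3/2}\kappa/\eps\bigr)\le3\cdot200^{-\kappa}.
\end{equation}
The last step holds because $\tau^{3/2}/\eps=O(\sqrt\eps)$.

\vspace{2mm}\noindent{\em Step 3: Fixing the cyclic part.}
Let
$$b=|\cl(X)\setminus I|=|\{v\in E:\ v\in\spn{X-v}\}|.$$
Let $w=|K|+1$ if $|K|\le\ell$, and $w=0$ otherwise. Then $\Ex w\ge1-\theta(\beta)\ge1/2$. We write $\Ex[f;\mathcal A]$ for the expectation of $f$ times the indicator of $\mathcal A$.

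The Margulis--Russo formula for the derivative of the probability of an increasing event \cite{BLM} says that
$$\theta'(\beta)=\sum_{v}\Pr\bigl(|K(X-v)|\le\ell<|K(X+v)|\bigr).$$
Consequently
\begin{align*}
\beta\,\Ex[\,b;\ |K|\le\ell\,]
&\le\beta\sum_v\Pr\bigl(v\in\spn{X-v},\ |K(X-v)|\le\ell\bigr)\\
&\le\beta\sum_v\Pr\bigl(v\in\spn{X-v},\ |K(X+v)|\le\ell\bigr)+\beta\theta'(\beta)\\
&\le\Ex[\,|K|;\ |K|\le\ell\,]+\tfrac32\ \le\ 4\,\Ex w.
\end{align*}
For the third inequality, note that the event in the second line does not depend on whether $v\in X$. By \eqref{bad} we also have $\Ex[w;\mathcal B]<1/16\le\Ex w/8$. Therefore
$$\tfrac\beta{16}\,\Ex[\,b;\ |K|\le\ell\,]+4\,\Ex[w;\mathcal B]<\Ex w.$$
So there is a value $K_0$ of $K$, of positive probability and of size $\kappa\le\ell$, such that
\begin{equation}\label{good}
\bar b:=\Ex[b\mid K=K_0]\le\frac{16(\kappa+1)}\beta,\qquad\Pr(\mathcal B\mid K=K_0)\le\frac14.
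\end{equation}
From now on $\kappa$ and $t$ are fixed, and $\Pr_0$ and $\Ex_0$ are conditional on $K=K_0$.

Let $f$ be the indicator that $X\setminus K_0$ is independent modulo $\spn{K_0}$, and let $p=\Ex f$. By \eqref{part}, $\Pr(K=K_0)=\beta^\kappa p$. To bound $p$ we use the subadditivity of entropy for product measures \cite[Chapter 4]{BLM}. It states that
$$\Ent f\le\sum_v\Ex\Ent_vf,$$
where $\Ent f=\Ex f\ln f-\Ex f\,\ln\Ex f$, and $\Ent_v$ is the same quantity with only coordinate $v$ random.

Here $\Ent f=p\ln(1/p)$. Also $\Ent_vf=(1-\beta)\ln\frac1{1-\beta}$ if $f(X-v)=1$ and $f(X+v)=0$, and $\Ent_vf=0$ otherwise. When $K=K_0$, at most $b$ elements $v\notin X$ have $f(X+v)=0$. Hence
$$\ln\frac1p\le\bar b\,\ln\frac1{1-\beta}\le32(\kappa+1).$$
Together with \eqref{dens} and \eqref{gprop}, this gives
\begin{equation}\label{point}
\Pr\nolimits_0(y=x)\le2^{-k}e^{34\kappa+32}(1+t)^{n-|Z(x)|}(1-t)^{|Z(x)|}.
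\end{equation}

\vspace{2mm}\noindent{\em Step 4: The size of the zero set.}
We claim that
\begin{equation}\label{conc}
\Ex_0\,|S_E(y)+tn|\le2\sqrt n+6\bar b.
\end{equation}
Put $W=\spn{K_0\cup Y}$. The elements of $Y$ contribute $-|Y|$ to $S_E(y)$. The other elements lying in $W$ belong to $\cl(X)\setminus I$, so there are at most $b$ of them. Let $S'$ be the contribution of the elements outside $W$. It suffices to prove that
$$\Ex_0\bigl||Y|-tn\bigr|\le\sqrt n+\bar b\qquad\text{and}\qquad\Ex_0|S'|\le\sqrt n+4\bar b.$$

Given $K=K_0$ and $X-v$, an element $v$ lies in $I$ with probability $\beta$ if $v\notin\spn{X-v}$, and with probability $0$ otherwise. So $\Ex_0|I|=\beta(n-\bar b)$ and $\Ex_0|Y|=t(n-\bar b)$. The labels outside $K_0$ are conditioned on an increasing event, and $|Y|$ is a decreasing function of them. By Harris' inequality \cite{BLM}, increasing and decreasing functions of independent variables have nonpositive covariance. Thus $\Ex_0(|Y|-tn)^+$ is at most the corresponding value for a binomial variable with parameters $n$ and $t$, which is at most $\sqrt n/2$. Since $|u|=2u^+-u$, the first estimate follows.

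For the second, condition also on $Y$, and put $b'=\Ex_0[b\mid Y]$. Divide the elements outside $W$ into classes according to their coset of $W$, with sizes $m_1,m_2,\ldots$. The sign $(-1)^{(u+v)\cdot y}$ has conditional mean zero unless $u+v\in W$. Hence
$$\Ex_0[S'^2\mid Y]\le\sum_i m_i^2.$$

The set $J=I\setminus Y$ ranges over the sets independent modulo $W$, with probability proportional to $\lambda^{|J|}$, where $\lambda=(\beta-t)/(1-\beta)\ge\eps$. Each class lies either wholly inside or wholly outside $\spn X$. Let $q_i$ be the conditional probability that class $i$ lies inside. If it lies outside, we may add any one of its elements to $J$ and so bring it inside. The set $J$ and the added element can be recovered from the result. Therefore $q_i\ge m_i\lambda(1-q_i)$, and $q_i\ge\frac12\min(1,\eps m_i)$.

A class inside $\spn X$ contributes at least $m_i-1$ to $b$. It follows that
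$$\sum_{i:\,m_i\ge2}\min(m_i,\eps m_i^2)\le4b'.$$
Treating separately the classes with $m_i=1$, with $2\le m_i\le1/\eps$, and with $m_i>1/\eps$, we find
$$\sum_im_i^2\le n+4b'/\eps+16b'^2\le(\sqrt n+4b')^2.$$
Taking square roots and averaging over $Y$ gives the second estimate, and hence \eqref{conc}.

\vspace{2mm}\noindent{\em Step 5: Counting.}
By \eqref{good} and $1/\eps\le\sqrt n$, the right side of \eqref{conc} is at most $50(\sqrt n+\kappa/\eps)$. Let $G$ be the set of all $x$ with
$$\Bigl||Z(x)|-\frac{(1-t)n}2\Bigr|\le100\Bigl(\sqrt n+\frac\kappa\eps\Bigr)\qquad\text{and}\qquad\eta(Z(x))\ge\frac{500\kappa}\eps.$$
By Markov's inequality and \eqref{good}, $\Pr_0(y\in G)\ge1/2$. By \eqref{t}, $(1-t)n/2=(1-\eps)n/2+400\kappa/\eps$. So every $x\in G$ satisfies
$$r(Z(x))=|Z(x)|-\eta(Z(x))\le\frac{(1-\eps)n}2+100\sqrt n.$$

For $x\in G$, inequality \eqref{point} gives
$$\Pr\nolimits_0(y=x)\le2^{-k}\exp\bigl(nD(t)+334\kappa+332\,\eps\sqrt n\bigr).$$
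By convexity, $nD(\eps)-nD(t)\ge n(1-t/\eps)D(\eps)\ge400\kappa$. We conclude that
$$2^{-k}|G|\ge\tfrac12\exp\bigl(-nD(\eps)-332\,\eps\sqrt n\bigr),$$
which proves the theorem. \qed

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{main}:}\ The upper bound is Theorem \ref{random}. For the lower bound take $R_1=1/2-\eps_0/4$ and $\eps=1-2R+204/\sqrt n$. For large $n$, Theorem \ref{tail} applies to the columns of any generator matrix. We have
$$\frac{(1-\eps)n}2+100\sqrt n\le k-2,\qquad nD(\eps)\le nD(1-2R)+306\,\eps\sqrt n.$$
Since $\eps\sqrt n=(n-2k)/\sqrt n+204$, the result follows from \eqref{crit}. \qed

\section{Applications to $\nu(R)$}

We can now determine $\nu(R)$ near $1/2$. A much shorter argument gives an estimate on an explicit interval.

\begin{thm}\label{nu}
There is a constant $R_1<1/2$ such that for $R_1\le R\le1/2$,
$$\nu(R)=H(R)-1+R.$$
For $3/7<R<1/2$,
$$R\,H\Bigl(\frac{1-R}{2R}\Bigr)\le\nu(R)\le H(R)-1+R,$$
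and these two bounds differ by less than $0.021$.
\end{thm}

\pf The first statement follows from Theorem \ref{main}, after a slight increase of $R_1$ to allow for rounding. The upper bound in the second follows from Theorem \ref{random}.

Let $3/7<R<1/2$, and fix $\sigma$ with $(1-2R)/R<\sigma\le1/3$. Let $E$ be the columns of a generator matrix of a code of dimension $k=\lfloor Rn\rfloor$, and let $T\subseteq E$ be a basis. Choose $y$ so that the bits $v\cdot y$, $v\in T$, are independent and equal to $0$ with probability $(1-\sigma)/2$.

Suppose that $v\in E\setminus T$ is the sum of $j$ elements of $T$. The probability that $v$ lies in $Z(y)$ but not in $\spn{Z(y)\cap T}$ is
$$\frac{1+(-\sigma)^j}2-\Bigl(\frac{1-\sigma}2\Bigr)^j\le\frac12,$$
because $\sigma\le(1-\sigma)/2$. Hence $\Ex\,r(Z(y))\le(n-\sigma k)/2$. For large $n$ this is at most $(1-\delta)(k-1)$, where $\delta>0$ depends only on $R$ and $\sigma$. By Markov's inequality, $r(Z(y))\le k-2$ with probability at least $\delta$.

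By the law of large numbers, with probability tending to $1$ the value taken by $y$ has probability $2^{-kH((1+\sigma)/2)+o(n)}$. So the code has at least $2^{kH((1+\sigma)/2)-o(n)}$ non-minimal words. Letting $\sigma$ decrease to $(1-2R)/R$ gives the lower bound.

With $\eps=1-2R$, the difference between the bounds is $(R\,D(\eps/R)-D(\eps))/\ln2$. As $D$ is a power series in $\eps^2$ with nonnegative coefficients, this decreases with $R$. At $R=3/7$ it equals $0.0202\ldots$. \qed

\section{Codes of dimension close to $n/2$}

When $k=n/2+O(\sqrt n)$ we can find $M(n,k)$ asymptotically. In particular, the factor $1/z^2$ in Agrell's bound can be replaced by $\Phi(-z)+o(1)$, and this is best possible.

\begin{thm}\label{window}
As $n\to\infty$ we have, uniformly for $1\le k\le n$,
$$\frac{M(n,k)}{2^k-1}=\Phi\Bigl(\frac{n-2k}{\sqrt n}\Bigr)+o(1).$$
\end{thm}

\pf By Theorem \ref{random}, $N(n,k)/(2^k-1)\le\Pr(\xi\le k+n^{1/4})+o(1)$. The central limit theorem then gives the lower bound on $M(n,k)$.

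For the upper bound we show that, for each fixed real $z$ and each sequence of multisets $E$ of size $n\to\infty$,
\begin{equation}\label{goal}
\liminf\Pr\bigl(2r(Z)\le n+z\sqrt n\bigr)\ge\Phi(z).
\end{equation}
The probability is monotone in $z$ and $\Phi$ is a continuous distribution function. So \eqref{goal} then holds uniformly in $z$, and the theorem follows from \eqref{crit}.

Let $B$ be a dense part of $E$. Choose a subspace $F$ and $m$ disjoint $F$-pairs in $E\setminus B$ so as to maximize $m-n^{3/5}\dim F$. The maximum is nonnegative, so $\dim F\le n^{2/5}$. Let $P$ be the union of the pairs, and let $A=E\setminus(B\cup P)$. By passing to subsequences we may assume that $|A|/n\to a\in[0,1]$.

We first show that $S_A/\sqrt n$ converges in distribution to a centered normal variable of variance $a$. For any subspace $F'$ there are at most $n^{3/5}\dim F'$ disjoint $F'$-pairs in $A$, since otherwise $F+F'$ would be a better choice than $F$. Apply Lemma \ref{few} to $A$, with $m_0=0$ and $L=n^{3/5}$. For $\beta=O(n^{-1/2})$, the random subset $X_\beta$ of $A$ is dependent with probability at most
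$$\Ex|K(X_\beta)|=O(n^{-1/15}).$$

Fix $u>0$ and put $t=\tanh(u/\sqrt n)$. Define $g_t$ by \eqref{g} with $A$ in place of $E$, and let
$$h(x)=(1+t)^{|A\setminus Z(x)|}(1-t)^{|A\cap Z(x)|}=(1-t^2)^{|A|/2}\,e^{-uS_A(x)/\sqrt n}.$$
The ratio $g_t(x)/h(x)$ is the probability that $X_{2t/(1+t)}\setminus Z(x)$ is independent. It therefore tends to $1$ uniformly in $x$. Also $\Ex g_t\to1$ by \eqref{gprop}. Hence $\Ex h\to1$, which means that
$$\Ex\,e^{-uS_A/\sqrt n}\to e^{au^2/2}.$$
Exchanging the roles of $Z(x)$ and its complement gives the same limit for $\Ex\,e^{uS_A/\sqrt n}$. Convergence of the moment generating functions implies the claimed convergence in distribution.

Applying \eqref{pairs} to $E\setminus B$ and adding $r(B)\le|B|/3$, we obtain
$$2r(Z)-n\le S_A+2\dim F-\frac{|B|}3-\Bigl(Q-\frac{S_P}2\Bigr).$$
The expression in parentheses is nonnegative, and $\dim F=o(\sqrt n)$. If $a=1$ or $z>0$, then \eqref{goal} follows from the limit law of $S_A$.

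Suppose finally that $a<1$ and $z\le0$. Then $|B|+2m=n-|A|$ is of order $n$. By \eqref{half}, with probability at least $1/2-n^{-1/4}$ we have $Q\ge mn^{-1/4}$, and then $|B|/3+Q$ has order at least $n^{3/4}$. By \eqref{var}, both $|S_A|$ and $|S_P|$ are at most $n^{2/3}$ with probability tending to $1$. So the left side of \eqref{goal} is at least $1/2\ge\Phi(z)$. \qed

\vspace{3mm}

The graph $2C_p$ is obtained by doubling every edge of a cycle of length $p\ge3$. Its cycle code has parameters $[2p,p+1]$ and has $2^p+p$ minimal words. It was asked in \cite{AACST} whether another $4$-regular graph on $p$ vertices has more cycles. By Theorem \ref{window}, not even a non-graphic code with these parameters can improve the leading term.

\begin{cor}
As $p\to\infty$, $M(2p,p+1)=(1+o(1))\,2^p$. \qed
\end{cor}

\section{Conclusion and Open problems}

For binary linear codes we now have
\begin{itemize}
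\item the random upper bound $\nu(R)\le H(R)-1+R$ for $1/3\le R\le1/2$,
\item a lower bound within $0.021$ of it for $3/7<R<1/2$,
\item equality on some interval $[R_1,1/2]$,
\item the asymptotic value of $M(n,k)$ for $k=n/2+O(\sqrt n)$.
\end{itemize}

The expression $H(R)-1+R$ is the random lower bound on $\mu(R)$ for $R>1/2$ \cite{AB,AACST}. Just below $1/2$ the same expression counts the non-minimal words.

Theorem \ref{main} also has a meaning for erasures. A nonzero word is non-minimal when erasing its support leaves more than the one unavoidable bit of the message undetermined. The quantity $1-H(R)$ is the sphere-packing exponent of the erasure channel with erasure probability $1/2$. So for $R_1\le R\le1/2$, using a random codeword as the erasure pattern gives the same optimal exponent as independent erasures. The critical rate of that channel is $1/3$, which suggests the first problem.

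\begin{op} Is $\nu(R)=H(R)-1+R$ for all $R\in[1/3,1/2]$? \end{op}

\begin{op} For $R_1n\le k\le n/2$, is $N(n,k)$ within a constant factor of $2^{k-n}\sum_{i\le k}\binom ni$? \end{op}

Over larger fields random codes are not optimal at the threshold. Consider the $[qp,p+1]$ code over $\mathbb F_q$ with columns $e_i+\alpha e_0$, where $e_0,\ldots,e_p$ is a basis, $1\le i\le p$ and $\alpha\in\mathbb F_q$. If $x\cdot e_0\ne0$, then $Z(x)$ has one column for each $i$, and so has rank $p$. Thus a proportion at least $1-1/q$ of the words are minimal. In a random code with these parameters, only about half of the words have as many as $p$ zeros.

\begin{op} For fixed $q\ge3$ and $k=n/q+O(\sqrt n)$, what is the largest proportion of minimal words in an $[n,k]$ code over $\mathbb F_q$? \end{op}

\begin{thebibliography}{99}

\bibitem{A} E. Agrell, On the Voronoi neighbor ratio for binary linear block codes, \emph{IEEE Trans. Inform. Theory} 44 (1998), 3064--3072.

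\bibitem{AACST} A. Alahmadi, R. E. L. Aldred, R. dela Cruz, P. Sol\'e and C. Thomassen, The maximum number of minimal codewords in long codes, \emph{Discrete Appl. Math.} 161 (2013), 424--429.

\bibitem{AB} A. Ashikhmin and A. Barg, Minimal vectors in linear codes, \emph{IEEE Trans. Inform. Theory} 44 (1998), 2010--2017.

\bibitem{BSS} M. Borello, W. Schmid and M. Scotti, The geometry of intersecting codes and applications to additive combinatorics and factorization theory, arXiv:2406.04034.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CL} G. Cohen and A. Lempel, Linear intersecting codes, \emph{Discrete Math.} 56 (1985), 35--43.

\bibitem{CM} G. Cohen and S. Mesnager, On minimal and almost-minimal linear codes, \emph{Proc. 21st International Symposium MTNS}, Groningen, 2014, 928--931.

\bibitem{CKKW} R. dela Cruz, M. Kiermaier, S. Kurz and A. Wassermann, On the minimum number of minimal codewords, arXiv:1912.09804.

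\bibitem{CK} R. dela Cruz and S. Kurz, On the maximum number of minimal codewords, arXiv:2010.10762.

\bibitem{E} J. Edmonds, Minimum partition of a matroid into independent subsets, \emph{J. Res. Nat. Bur. Standards} 69B (1965), 67--72.

\bibitem{KKMPSU} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke, Reed--Muller codes achieve capacity on erasure channels, \emph{IEEE Trans. Inform. Theory} 63 (2017), 4298--4316.

\bibitem{S} A. Samorodnitsky, An upper bound on $\ell_q$ norms of noisy functions, \emph{IEEE Trans. Inform. Theory} 66 (2020), 742--748.

\end{thebibliography}

\end{document}
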